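# Metric spanning networks with arbitrary hop restrictions: a constant cost ratio with slightly relaxed hops

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d$ be a cost metric on $n$ vertices, and let $U=(u_{st})$ be an arbitrary matrix of hop restrictions. A connected graph on all the vertices is feasible if it joins every pair $s,t$ by a path of at most $u_{st}$ edges. For every $0<\epsilon\le 1$, we construct in polynomial time a connected graph that joins every pair by at most $(1+\epsilon)u_{st}+O(\log^* n)$ edges and costs $O(1/\epsilon)$ times as much as the cheapest feasible graph. The earlier bounds for arbitrary $U$ lose a logarithmic factor in both cost and hops. Our graph may contain cycles, and we prove that unless $P=NP$ the same guarantee cannot be achieved by a tree, even relative to the cheapest feasible tree. If all the finite restrictions involve one root, we do obtain a tree, with no additive term.

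**Keywords:** Network design, Hop restriction, Bicriteria approximation, Linear programming.

## 1 Introduction

Let $V$ be a set of $n\ge2$ vertices, and let $d$ be a symmetric non-negative cost function on $V$ that obeys the triangle inequality. Let $U=(u_{st})$ be a symmetric *requirement matrix* with entries in $\{1,2,\ldots\}\cup\{\infty\}$. A *network* is a connected graph $H$ with vertex set $V$, and its cost is the sum of the costs of its edges. Denote by $n_H(s,t)$ the least number of edges in an $s-t$ path of $H$. The network is *feasible* if $n_H(s,t)\le u_{st}$ for all $s\ne t$.

The METRIC MINIMUM SPANNING NETWORK WITH HOP RESTRICTIONS PROBLEM asks for a cheapest feasible network. Requiring the network to be a tree gives the METRIC MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) of Hassin and Levin [13]. They obtained a constant ratio for RHMST when $u_{st}\in\{1,2,\infty\}$. The question studied here is whether a constant ratio is possible for arbitrary matrices.

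In the METRIC MINIMUM $k$-HOP SPANNING TREE PROBLEM, the only restriction is that every vertex be within $k$ hops of a root. Althaus et al. [1] gave an $O(\log n)$-approximation. Kantor and Peleg [15] gave a ratio that is independent of $n$ but exponential in $k$. For metrics of bounded doubling dimension, Böhm et al. [3] found near-optimal trees with one extra hop in quasi-polynomial time.

HOP-CONSTRAINED NETWORK DESIGN allows non-metric costs and vertices that need not be spanned. Marathe et al. [16] approximated both the cost and a uniform diameter bound within $O(\log n)$. For restrictions on pairs, Haeupler, Hershkowitz and Zuzic [12] obtained polylogarithmic factors in both criteria; see also [5, 8, 9]. The best bound we know for arbitrary restrictions is due to Gholami and Hajiaghayi [10]. With $h$ restricted pairs, it loses a factor $O(\log h)$ in the cost and in every hop bound. The solutions of these algorithms for pairs may contain cycles.

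We show that for metric costs, when all vertices must be spanned, both logarithmic factors can be removed at the price of a very small additive term. Let $\lambda_0=n$ and $\lambda_{i+1}=\max\{1,\log_2\lambda_i\}$, and let $\log^* n$ be the first $i$ with $\lambda_i=1$. For every $U$, every $0<\epsilon\le1$ and every integer $\tau\ge1$, we find a network $H$ with

$$n_H(s,t)\le(1+\epsilon)u_{st}+2\tau-1\quad\text{for all }s\ne t,$$

whose cost is $O(\lambda_\tau/\epsilon)$ times the value of the flow relaxation (Theorem 7.3). For $\tau=\log^*n$, the cost is within $O(1/\epsilon)$ of that of every feasible network, and hence of every feasible tree. For distinct points in a Euclidean space of fixed dimension, the additive term can be reduced to 1 at cost ratio $O(1/\epsilon)$. For individual depth bounds from one root, we obtain a tree and the additive term disappears.

Finally, we prove that cycles must be allowed in general. Unless $P=NP$, the product of the cost ratio and the hop ratio of a polynomial algorithm for RHMST cannot be bounded by $(\log n)^{1-\eta}$ for any fixed $\eta>0$ (Theorem 8.4). We do not know whether the $\log^*n$ term is necessary, and we have not tried to optimize the constants.

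The usual logarithmic loss comes from paying for a spanning tree at each distance scale. We show that this repeated payment can accumulate only in places where the metric resembles a line. Elsewhere we can afford a hub at every scale. Where the metric does resemble a line, a path with short edges cannot bypass the points in its way, and this permits a one-dimensional rounding.

The geometric statement belongs to the theory begun by Jones [14], and David and Schul [6] proved sharper estimates of this kind for doubling metrics. We need a bound that is independent of the dimension, and prove it by a potential argument in the spirit of those used for light spanners [4]. We also use ball growing [2], superclustering [7], and the clustering step of facility location rounding [17].

## 2 Preliminaries

Paths are simple, and a subpath may be read in either direction. The cost of an edge is also called its *length*. We write $B(v,r)=\{w\in V: d(v,w)\le r\}$. An instruction to join a vertex to itself is ignored. Constants in $O(\cdot)$ are absolute unless stated otherwise.

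Replace $u_{st}$ by $\min\{u_{st},n-1\}$. We use the following multicommodity flow relaxation (cf. [11]). Minimize $\sum_e d_ex_e$ over $0\le x\le1$ such that, for every pair $s\neq t$, there is a unit $s-t$ flow within the capacities $x$ whose sum over all edges is at most $u_{st}$. This program has polynomial size, and its value $lp$ is at most the cost of every feasible network.

Fix an optimal $x$. Flow decomposition gives, for each pair $s,t$, a random $s-t$ path $P$ such that

$$\Pr[e\in P]\le x_e\ \text{ for every } e,\qquad \mathbb E|P|\le u_{st},\tag{1}$$

where $|P|$ is the number of edges of $P$. Denote by $mst$ the cost of a minimum spanning tree.

**Observation 2.1** *$mst\le 2\,lp$.*

**Proof:** Suppose that the edges of length at most $r$ form $c\ge2$ components. A minimum spanning tree has $c-1$ edges longer than $r$. The edges leaving each component have $x$-value at least 1, so the edges longer than $r$ have $x$-value at least $c/2$. Integrate over $r$. ∎

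The case $mst=0$ is trivial. Otherwise, if some distinct vertices are at distance zero, we first add $mst/n^2$ to all distances between distinct vertices. This at most doubles $lp$. We then scale $d$ so that the smallest distance is $10^4$.

Let $r_j=4^j$ and $N_0=V$. Let $N_{j+1}$ be a maximal subset of $N_j$ whose pairwise distances exceed $r_{j+1}$. Let $L$ be the first index with $|N_L|=1$. Then $r_L\le4\,mst$, and $L$ is polynomial in the input size.

A *node of level $j$* is a pair $(p,j)$ with $p\in N_j$ and $0\le j\le L$. For $j<L$, give it a parent $(p',j+1)$ with $d(p,p')\le r_{j+1}$. Denote by $(p_j(v),j)$ the level $j$ ancestor of $(v,0)$. Then $d(v,p_j(v))\le\frac43r_j$.

Given a rational $0<\epsilon\le1$, set

$$C=2000,\qquad D=100C+1,\qquad \theta=\frac1{8D},\qquad \delta=\frac{\theta\epsilon}{20}.$$

A *chart of level $j$* on $S\subseteq V$ is a function $\phi:S\to\mathbb R$ such that

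$$\big|\,|\phi(v)-\phi(w)|-d(v,w)\,\big|\le r_j/20\quad\text{for all }v,w\in S.$$

A node $(p,j)$ is *flat* if, for some $q\in V$, the function $d(q,\cdot)$ is a chart of level $j$ on $B(p,10Cr_j)$. This can be tested in polynomial time.

**Observation 2.2** *If $(p,j)$ is flat and $j\ge1$, then $B(p,10Cr_j)$ contains at most $D$ vertices of $N_{j-1}$, and hence at most $D$ vertices of $N_j$.*

**Proof:** The chart values of the vertices of $N_{j-1}$ in the ball are more than $r_j/5$ apart, and they lie in an interval of length $20Cr_j$. ∎

We say that $v$ *separates $y$ from $z$ at level $j$* if

$$d(y,v)\ge2r_j,\qquad d(z,v)\ge2r_j,\qquad d(y,z)\ge d(y,v)+d(v,z)-r_j.$$

**Observation 2.3** *Let $\phi$ be a chart defined at $y,v,z$.*

*(a) If $\phi$ has level $j$ or $j+1$ and $\phi(y)+3r_j\le\phi(v)\le\phi(z)-3r_j$, then $v$ separates $y$ from $z$ at level $j$.*

*(b) If $\phi$ has level $j$ and $v$ separates $y$ from $z$ at level $j$, then $\phi(y)-\phi(v)$ and $\phi(z)-\phi(v)$ have opposite signs, and their absolute values exceed $r_j$.*

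**Proof:** In (a), each of the three distances is represented with error at most $r_j/5$. In (b), the bound on the absolute values is immediate. Equal signs would give $d(y,z)\le|d(y,v)-d(z,v)|+3r_j/20<d(y,v)+d(z,v)-r_j$. ∎

## 3 The nodes that are not flat

In this section we show that the sum of $r_j$ over the non-flat nodes is $O(mst)$.

Embed $V$ isometrically in $\ell_\infty^n$. A *geometric tree* $\Gamma$ is a finite tree whose edges are drawn as line segments in this space. Crossings in the drawing do not create junctions, and edges of length zero are contracted. Denote its total length by $|\Gamma|$, and the distance along it by $d_\Gamma$. It is *$\rho$-dense* if every vertex of $V$ is within distance $\rho$ of a point of $\Gamma$.

**Lemma 3.1** *Let $\rho=r_j/300$ and $\ell=30Cr_j$, and let $\Gamma$ be $\rho$-dense. Then there is a $2\ell$-dense geometric tree $\Gamma'$, with $|\Gamma'|\le|\Gamma|$, such that the number of non-flat nodes of level $j$ is at most $1+O\big((|\Gamma|-|\Gamma'|)/r_j\big)$.*

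**Proof:** We construct two candidates for $\Gamma'$.

Root $\Gamma$ at one of its vertices. Let $\Gamma_1$ be the subtree consisting of the root and all points that have a descendant at $d_\Gamma$-distance at least $\ell$. The *base* $\pi(\zeta)$ of a point $\zeta\in\Gamma$ is its nearest point of $\Gamma_1$ along $\Gamma$. Its *height* is $d_\Gamma(\zeta,\pi(\zeta))$. Heights are at most $\ell$, so $\Gamma_1$ is $2\ell$-dense. Let $\Delta=|\Gamma|-|\Gamma_1|$.

Mark the root, the leaves and the branching points of $\Gamma_1$, and the bases of the points of height greater than $\rho$. A path of length $\ell$ hangs from every non-root leaf of $\Gamma_1$, and these paths are disjoint. Hence at most $1+2\Delta/\ell+\Delta/\rho$ points are marked, and they cut $\Gamma_1$ into $O(\Delta/\rho)$ arcs.

For $v\in V$, choose $\gamma(v)\in\Gamma$ within distance $\rho$ of $v$, and let $f(v)=\pi(\gamma(v))$. The points $\gamma(p)$, $p\in N_j$, are more than $298\rho$ apart. Therefore at most $\Delta/\rho$ of them have height greater than $\rho$, and we discard these $p$.

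For the other $p\in N_j$, the points $f(p)$ are more than $296\rho$ apart. Discard also those for which $f(p)$ is within $d_\Gamma$-distance $2\ell$ of a marked point. There are $O(1)$ of them on each arc, and at most one if $\Gamma_1$ is a single point. In total we have discarded at most $1+O(\Delta/\rho)$ vertices.

For each remaining $p$, let $I_p$ be the arc of $\Gamma_1$ of length $4\ell$ centered at $f(p)$. It contains no marked point. Call $p$ *improvable* if there are $\xi\in I_p$ and $\zeta\in\Gamma$ such that

$$d_\Gamma(\xi,f(p))\le\ell,\qquad \min\{d_\Gamma(\xi,\pi(\zeta)),\ell\}\ge\|\xi-\zeta\|+\rho.\tag{2}$$

Suppose that $p$ is not improvable, and let $v,w\in B(p,10Cr_j)$.

- The failure of (2) for $\xi=f(p)$ and $\zeta=\gamma(v)$ gives $d_\Gamma(f(p),f(v))<\ell$. Thus $f(v)\in I_p$ is unmarked, and $\|v-f(v)\|\le2\rho$. The same holds for $w$.
- The failure of (2) for $\xi=f(v)$ and $\zeta=f(w)$ gives $d_\Gamma(f(v),f(w))<\|f(v)-f(w)\|+\rho$.

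Hence the arc-length coordinate of $f(v)$ on $I_p$ represents all distances in the ball with error at most $5\rho$. Let $q$ be a vertex of the ball with the smallest coordinate. Then $d(q,\cdot)$ represents them with error at most $15\rho=r_j/20$, so $(p,j)$ is flat.

It remains to count the improvable vertices. For each of them fix $\xi_p,\zeta_p$ satisfying (2). Say that $p$ *points to* $p'\ne p$ if $I_{p'}$ meets $I_p$ or contains $\pi(\zeta_p)$. In this case $f(p')$ is within $d_\Gamma$-distance $4\ell$ of $f(p)$ or of $\pi(\zeta_p)$, in the interior of the same arc between marked points. Thus $p$ points to $O(1)$ vertices. Consequently there is a set $S$, containing a constant fraction of the improvable vertices, in which no vertex points to another.

Starting from $\Gamma$, process the vertices $p\in S$ one at a time. By the choice of $S$, earlier steps have not removed $\zeta_p$. They have also neither altered nor attached anything to $I_p$ and the subtrees hanging from it. The current path from $\xi_p$ to $\zeta_p$ therefore follows $I_p$ up to $\pi(\zeta_p)$, or up to an end of $I_p$.

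Delete the initial open arc of this path of length $\min\{d_\Gamma(\xi_p,\pi(\zeta_p)),\ell\}$, together with the subtrees hanging from it. Add the segment from $\xi_p$ to $\zeta_p$. The result is a tree, and by (2) it is shorter by at least $\rho$. Every deleted point is within distance $\ell+\rho$ of $\xi_p$, which is never deleted.

The final tree $\Gamma_2$ is thus $2\ell$-dense, and $|\Gamma|-|\Gamma_2|\ge\rho|S|$. Take for $\Gamma'$ the shorter of $\Gamma_1$ and $\Gamma_2$. ∎

**Corollary 3.2** *The sum of $r_j$ over all non-flat nodes $(p,j)$ is $O(mst)$.*

**Proof:** Let $k$ be a constant with $4^k/300\ge60C$. The output of Lemma 3.1 at level $j$ is then a valid input at level $j+k$. For each residue class of levels modulo $k$, start with a minimum spanning tree and apply the lemma to the levels of the class in increasing order. The decreases in length sum to at most $mst$. The additive terms 1 contribute $\sum_{j\le L}r_j=O(mst)$. ∎

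## 4 Connecting close pairs

The next construction is the only source of the additive term in the hop bound.

**Lemma 4.1** *Given $A\subseteq V$, $R>0$ and an integer $\tau\ge1$, one can find in polynomial time a graph on $A$, of cost $O(\lambda_\tau|A|R)$, in which every two vertices at distance at most $R$ are joined by at most $2\tau$ edges.*

**Proof:** Let $k_1=\lceil\lambda_\tau\rceil+8$ and $k_{i+1}=2^{k_i-4}$. By induction $k_i\ge\lambda_{\tau+1-i}+8$ for $i\le\tau$, so $2^{k_\tau}\ge n$. Start with $A_1=A$ and $R_1=R$.

In stage $i$, call $v\in A_i$ *light* if $|A_i\cap B(v,k_iR_i)|\le2^{k_i}$. Set $Y=A_i$. While $Y$ contains a light vertex $v$, choose an integer $0\le h<k_i$ with

$$|Y\cap B(v,(h+1)R_i)|\le2\,|Y\cap B(v,hR_i)|.$$

Such an $h$ exists because $v$ is light. Join $v$ to the vertices of the larger set, and delete the smaller set from $Y$.

When no light vertex remains, let $A_{i+1}$ be a maximal subset of $Y$ whose pairwise distances exceed $2k_iR_i$. Join each vertex of $Y$ to a representative in $A_{i+1}$ within distance $2k_iR_i$, and set $R_{i+1}=5k_iR_i$. Stop when $A_{i+1}$ is empty. This happens at the latest in the first stage with $2^{k_i}\ge n$.

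Consider two vertices of $A_i$ at distance at most $R_i$. If one of them is deleted, then at the first such deletion they become joined by at most two edges. Otherwise, their representatives are at distance at most $R_{i+1}$. Thus each stage contributes at most two edges to the path.

Stage $i$ costs at most $4k_iR_i|A_i|$. The balls of radius $k_iR_i$ around the vertices of $A_{i+1}$ are disjoint, so $|A_{i+1}|\le|A_i|/2^{k_i}$. Hence $k_{i+1}R_{i+1}|A_{i+1}|\le\frac5{16}k_iR_i|A_i|$, and the total cost is $O(k_1R|A|)$. ∎

## 5 The algorithm and its cost

Algorithm HOP (see Figure 1) gives every vertex a *rank*. A vertex of rank $j$ may buy edges of length $O(r_j)$. Ranks come from two sources, open nodes and centers.

For a flat node $(p,j)$ with $0<j<L$, let $m(p,j)$ be the total $x$-value of the edges longer than $\delta r_j$ that have an endpoint in $B(p,5Cr_j)$. For all other nodes let $m(p,j)=0$. Let $M(p,j)$ be the sum of $m$ over $(p,j)$ and its ancestors.

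Given a shift $\xi\in[0,\theta)$, a node $(p,j)$ is *open* if one of the following holds:

- $j\in\{0,L\}$;
- the node is not flat;
- the interval $\big(M(p,j)-m(p,j),\,M(p,j)\big]$ meets $\xi+\theta\mathbb Z$.

Otherwise the node is *closed*. We choose $\xi$ to minimize the sum of $r_j$ over the open nodes. Only polynomially many shifts need to be tried, since the open set changes only at the residues of the interval endpoints. The intervals of a node and of its successive ancestors are consecutive, so

$$\sum_{i=j}^b m(p_i(v),i)<\theta\quad\text{if }(p_j(v),j),\ldots,(p_b(v),b)\text{ are all closed.}\tag{3}$$

For $1\le j\le L$, let $\rho_j(v)$ be the least radius $\rho$ such that the edges of length at least $r_j/8$ with an endpoint in $B(v,\rho)$ have total $x$-value at least $\delta$. Scan the vertices for which this radius exists, in non-decreasing order of $\rho_j$. Make $v$ a *center of level $j$* if $B(v,\rho_j(v))$ is disjoint from the balls of the earlier centers of this level. Then

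$$\text{if }\rho_j(v)\text{ exists, some center of level }j\text{ is within distance }2\rho_j(v)\text{ of }v.\tag{4}$$

```
HOP
  input
  A metric d, a requirement matrix U, and parameters ε and τ.
  returns
  A network H.
  begin
  Compute x, the sets N_j, the open nodes and the centers.
  for every z ∈ V
      rank(z) := the largest j such that (z, j-1) is an open node
                 or z is a center of level j.
  H := a minimum spanning tree and all edges (s,t) with u_st = 1.
  for every z ∈ V and every j = 0, ..., rank(z)
      (E1) Join z to a vertex of largest rank in B(z, 2C r_j).
      (E2) if |N_j ∩ B(z, 20C r_j)| ≤ D
             then join z to all the vertices of this set.
           end if
  for every j = 0, ..., L
      (E3) Add the graph of Lemma 4.1 for
           A = {z : rank(z) ≥ j} and R = 7C r_j.
  return H.
  end HOP
```

Figure 1: Algorithm HOP

**Lemma 5.1** *The cost of $H$ is $O(\lambda_\tau\,lp/\epsilon)$.*

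**Proof:** We first show that $W=\sum_z r_{\mathrm{rank}(z)}$ is $O(lp/\delta)$.

By Observation 2.2, an edge $e$ contributes to $m(p,j)$ for at most $2D$ nodes of each level. It contributes only when $r_j<d_e/\delta$. Hence $\sum_{(p,j)}r_j\,m(p,j)=O(lp/\delta)$. Under a uniformly random shift, the interval of $(p,j)$ meets $\xi+\theta\mathbb Z$ with probability at most $m(p,j)/\theta$. The nodes of levels $0$ and $L$ contribute $O(mst)$, and by Corollary 3.2 so do the non-flat nodes. For the best shift, the sum of $r_j$ over the open nodes is therefore $O(lp/\delta)$.

An edge meets at most two of the disjoint balls of the centers of level $j$. Thus there are at most $\frac2\delta\sum_{e:\,d_e\ge r_j/8}x_e$ such centers. Multiplying by $r_j$ and summing over $j$ gives $O(lp/\delta)$. This proves the bound on $W$.

By (1), $x_{st}=1$ whenever $u_{st}=1$, so the initial graph costs at most $3\,lp$. We have $\sum_z\sum_{j\le \mathrm{rank}(z)}r_j\le\frac43W$. Hence (E1) and (E2) cost $O(W)$, and (E3) costs $O(\lambda_\tau W)$. ∎

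## 6 Routing through closed nodes

In this section and the next, fix a pair $s\ne t$. Let $u=u_{st}$, and let $P$ be the random path of (1). For $v\in\{s,t\}$, denote by $\mu_v(r,r')$ the expected number of vertices of $P$ whose distance from $v$ is in $(r,r']$. For $r\geq0$ this number is at most $u$.

We use the following terms.

- A vertex $v$ is *active* at level $j$ if $B(v,Cr_j)$ contains a vertex of rank greater than $j$. Otherwise it is *idle*.
- It is *quiet* at level $j$ if all nodes $(p,j)$ with $d(p,v)\le Cr_j/2$ are closed.
- It is *calm* at level $j$ if $B(v,Cr_j)$ has a chart of level $j$, and every edge of $P$ with an endpoint in this ball has length at most $\delta r_j$. This is the only one of these terms that depends on $P$.
- A *$j$-hub of $v$* is a vertex of rank at least $j$ in $B(v,18Cr_j)$.
- A *link of level $j$* is an ordered pair $(y,z)$ with $100r_j\le d(y,z)\le400r_j$.

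**Observation 6.1**

*(a) Every vertex is active at levels $0$ and $L$.*

*(b) If $v$ is idle at level $j$, then every vertex of $B(v,Cr_j/2)$ is quiet at level $j$.*

*(c) Suppose that $v$ is quiet at level $j+1$, $\mathrm{rank}(g)\ge j$ and $d(g,v)\le19Cr_j$. Then $g$ is equal or adjacent in $H$ to every vertex of $N_j\cap B(v,Cr_j)$.*

*(d) Suppose that $(p_j(v),j),\ldots,(p_b(v),b)$ are closed. Then, with probability at least $1-\theta$, for all $j\le i\le b$ every vertex of $B(v,Cr_i)$ is calm at level $i$.*

**Proof:** Parts (a) and (b) hold because an open node $(p,j)$ has $\mathrm{rank}(p)>j$.

In (c), the node $(p_{j+1}(v),j+1)$ is closed and hence flat. The ball of radius $10Cr_{j+1}$ around $p_{j+1}(v)$ contains $B(g,20Cr_j)$. By Observation 2.2, the test in (E2) succeeds for $g$ and $j$.

In (d), the balls in the definition of calmness lie in $B(p_i(v),5Cr_i)$. They have charts by flatness, and the probability bound follows from (1) and (3). ∎

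For the next two lemmas, fix a level $b$ and an outcome of $P$. A *core* of $z$ is a ball $B(z,2r_k)$, $0\le k\le b$, such that $z$ is calm at all levels $k+1,\ldots,b$. The first lemma says that $P$ cannot get past $z$ without entering its core.

**Lemma 6.2** *Let $B(z,2r_k)$ be a core, and let $k<j\le b$. Let $Q$ be a subpath of $P$ inside $B(z,Cr_j)$, two of whose vertices are separated by $z$ at level $j$. Then $Q$ meets the core.*

**Proof:** Take a chart $\phi$ of level $j$ on $B(z,Cr_j)$ with $\phi(z)=0$. Along an edge of $Q$, $\phi$ changes by at most $\delta r_j+r_j/20\le r_j/10$. By Observation 2.3(b), $\phi$ takes on $Q$ a value below $-r_j$ and a value above $r_j$. Hence $Q$ has a vertex within distance $r_{j-1}$ of $z$. This proves the lemma if $j=k+1$.

Otherwise, take a minimal subpath of $Q$ from $\{\phi\le-r_j\}$ to $\{\phi\ge r_j\}$. It lies in $B(z,2r_j)\subseteq B(z,Cr_{j-1})$. By Observation 2.3(a), its ends are separated by $z$ at level $j-1$. Apply induction. ∎

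Given disjoint cores $K(y)$ and $K(z)$, a *traversal* of $(y,z)$ is a subpath of $P$ whose first vertex is its only vertex in $K(y)$, and whose last vertex is its only vertex in $K(z)$. Every subpath from $K(y)$ to $K(z)$ contains a traversal.

**Lemma 6.3** *Let $(y,z)$ be a link of level $i$, $1\le i\le b$, with cores of radius at most $2r_{i-1}$. Every traversal $Q$ that lies in $B(y,Cr_b)$ also lies in $B(y,500r_i)$.*

**Proof:** Suppose not. Let $h\ge i$ be the largest level such that $Q$ leaves $B(y,500r_h)$. Then $h\le b$, and $Q$ lies in $B(y,500r_{h+1})=B(y,Cr_h)$.

For $i\le k\le h$, let $\alpha_k$ and $\beta_k$ be the first and the last vertices of $Q$ outside $B(y,500r_k)$. Since $y$ is calm at level $k$, the part of $Q$ up to $\alpha_k$ and the part from $\beta_k$ onward lie in $B(y,501r_k)$. We prove by induction that $y$ separates $\alpha_k$ from $\beta_k$ at level $k$.

For $k=i$, take a chart of level $i$ on $B(y,Cr_i)$ with $\phi(y)=0$ and $99r_i\le\phi(z)\le401r_i$. Both $|\phi(\alpha_i)|$ and $|\phi(\beta_i)|$ exceed $499r_i$.

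- If $\phi(\alpha_i)>0$, then $z$ separates the first vertex of $Q$ from $\alpha_i$ at level $i$. By Lemma 6.2, $Q$ meets $K(z)$ before its last vertex, which is impossible.
- If $\phi(\beta_i)<0$, then $y$ separates $\beta_i$ from the last vertex of $Q$ at level $i$. By Lemma 6.2, $Q$ returns to $K(y)$, which is also impossible.

Thus $\phi(\alpha_i)<0<\phi(\beta_i)$, and Observation 2.3(a) applies.

Assume the claim for some $k<h$. Since $\alpha_k$ and $\beta_k$ are farther than $125r_{k+1}$ from $y$, they are also separated by $y$ at level $k+1$. They therefore have opposite signs in a chart of level $k+1$ on $B(y,Cr_{k+1})$ that vanishes at $y$.

The part of $Q$ between $\alpha_k$ and $\alpha_{k+1}$ avoids $K(y)$. By Observation 2.3(a) and Lemma 6.2, these two vertices have the same sign. The same holds for $\beta_k$ and $\beta_{k+1}$. The claim for $k+1$ follows from Observation 2.3(a).

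Finally, by Lemma 6.2 at level $h$, the part of $Q$ between $\alpha_h$ and $\beta_h$ meets $K(y)$. This is a contradiction. ∎

The following lemma is the main step. It shows that, near closed nodes, $H$ needs only an $O(\epsilon)$ fraction of the hops used by $P$.

**Lemma 6.4** *Let $(v,w)$ be a link of level $j$ with $v\in\{s,t\}$, and let $0\le a,a'<j\le b$. Assume that:*

- *$v$ is quiet at levels $a+1,\ldots,b$, and $w$ is quiet at levels $a'+1,\ldots,j-1$;*
- *with probability at least $2\theta$, $P$ has a subpath from $B(v,2r_a)$ to $B(w,2r_{a'})$ inside $B(v,1000r_b)$.*

*Then every $a$-hub $g$ of $v$ and every $a'$-hub $g'$ of $w$ satisfy*

$$n_H(g,g')\le\frac{2\delta}\theta\,\mu_v(r_a,1000r_b).$$

**Proof:** We build an ordered tree of links with root $(v,w)$. The tree will not depend on the outcome of $P$.

A non-leaf link $(y,z)$ of level $i$ will be subdivided by vertices $y=z_0,z_1,\ldots,z_c=z$, where $c\ge2$ and $z_1,\ldots,z_{c-1}\in N_{i-1}$. These $c+1$ vertices will be pairwise within distance $401r_i$. The children $(z_{k-1},z_k)$ will be links of level $i-1$. A subdivision vertex is treated as distinct from the two ends $v,w$, even if it is the same element of $V$.

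The root is not a leaf. The other leaves are defined as follows.

- A link starting at the end $v$ is a leaf when its level is $a$.
- A link finishing at the end $w$ is a leaf when its level is $a'$.
- Any other link $(y,z)$ of level $i$ is a leaf when $y$ is active at level $i$.

By Observation 6.1(a), no link of level 0 is subdivided. By Observation 6.1(b) and the assumptions, every non-leaf link has an endpoint that is quiet at its level. By a geometric sum, the endpoints of all descendants of a link of level $k$ are within $600r_k$ of both its endpoints.

*Good links.* Let $\sigma=(y,z)$ be a non-leaf link of level $i$ that has already been constructed. For $i\le k\le j$, let $y_k$ be the first endpoint of its ancestor of level $k$, so that $y_i=y$. For $j<k\le b$, let $y_k=v$.

Call $\sigma$ *good* if $P$ has the subpath in the second assumption and, for all $i\le k\le b$, every vertex of $B(y_k,600r_k)$ is calm at level $k$. The parent of a good link is good.

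For each $i\le k\le b$, the vertex $p_k(y)$ is within $602r_k$ of a vertex that is quiet at level $k$. Hence $(p_k(y),k)$ is closed. Also $B(y_k,600r_k)\subseteq B(y,Cr_k)$. By Observation 6.1(d),

$$\Pr[\sigma\text{ is good}]\ge2\theta-\theta=\theta.\tag{5}$$

For each outcome of $P$, give each subdivision vertex its core of smallest radius. Give the ends $v$ and $w$ their smallest cores of radius at least $2r_a$ and $2r_{a'}$, respectively. If $\sigma$ is good, then its endpoints and its subdivision vertices have cores of radius at most $2r_{i-1}=r_i/2$.

*Subdivision.* We proceed from the root downward. For each outcome, we assign a traversal to the root if it is good, and to each child of a good link. The root receives a traversal inside the assumed subpath, and each child receives one inside the traversal of its parent. Thus all traversals lie in $B(v,1000r_b)\subseteq B(y,Cr_b)$. By Lemma 6.3, if $\sigma$ is good, its traversal $Q_\sigma$ lies in $B(y,500r_i)$. In particular, its edges have length at most $\delta r_i$.

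By (5), $\sigma$ is good in some outcome. Fix a chart $\phi$ of level $i$ on $B(y,Cr_i)$ with $\phi(y)=0$ and $\phi(z)=\ell>0$. In that outcome, $\phi$ runs along $Q_\sigma$ from at most $r_i$ to at least $\ell-r_i$, in steps of at most $r_i/10$. Replacing a vertex $q$ by $p_{i-1}(q)$ changes $\phi$ by at most $r_i/3+r_i/20$. Hence every number in $[r_i,\ell-r_i]$ is within $r_i/2$ of the chart value of a vertex of $N_{i-1}$.

Let $c=\lfloor\ell/(40r_i)\rfloor\ge2$. For $0<k<c$, choose $z_k\in N_{i-1}$ with $|\phi(z_k)-k\ell/c|\le r_i/2$. Consecutive vertices are at distance between $38r_i$ and $62r_i$, so the subdivision has all the required properties. We use these same vertices in every outcome.

Now take any outcome in which $\sigma$ is good. Let $q_0$ and $q_c$ be the first and last vertices of $Q_\sigma$. Suppose that $q_{k-1}\in K(z_{k-1})$ has been found on $Q_\sigma$, where $k<c$. By Observation 2.3(a), $z_k$ separates $q_{k-1}$ from $q_c$ at level $i$. By Lemma 6.2, there is a later vertex $q_k\in K(z_k)$ on $Q_\sigma$.

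Assign to $(z_{k-1},z_k)$ a traversal between $q_{k-1}$ and $q_k$. The traversals of the children are edge-disjoint. Each joins two vertices at distance at least $37r_i$ by edges of length at most $\delta r_i$, and so has at least $1/\delta$ edges.

*Counting the leaves.* In every outcome, the leaves with a good parent have edge-disjoint traversals inside the traversal of the root. All vertices of the latter except the first are at distance in $(r_a,1000r_b]$ from $v$. Take expectations and use (5). The number of leaves is then at most $\frac\delta\theta\,\mu_v(r_a,1000r_b)$.

*The path in $H$.* The leaves, in their order, form a chain from $v$ to $w$. Consider a leaf $(y,z)$ of level $i$. Its parent has an endpoint that is quiet at level $i+1$, and this endpoint is within $401r_{i+1}\le Cr_i$ of both $y$ and $z$. By Observation 6.1(c), every $i$-hub of $y$ or of $z$ is equal or adjacent to those of $y,z$ that are in $N_i$. Every endpoint of the leaf other than the two ends is in $N_i$.

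Thus $g$ reaches the second endpoint of the first leaf by at most one edge, and $g'$ reaches the first endpoint of the last leaf by at most one edge. In any other leaf, $y$ is active and therefore has an $i$-hub, so $n_H(y,z)\le2$. Hence $n_H(g,g')$ is at most twice the number of leaves. ∎

**Corollary 6.5** *Let $v\in\{s,t\}$ be quiet at levels $a+1,\ldots,b$, where $0\le a<b$. Suppose that $P$ leaves $B(v,200r_b)$ with probability at least $1/2$. Let $g$ be an $a$-hub of $v$, and let $g'\in B(v,(4C+400)r_b)$ have rank at least $b$. Then $n_H(g,g')\le\frac{2\delta}\theta\,\mu_v(r_a,1000r_b)$.*

**Proof:** With probability at least $1/2-\theta\ge1/4$, the path leaves the ball and $v$ is calm at level $b$. In this event, read $P$ from $v$ and let $q$ be its first vertex outside the ball. Then $d(v,q)\le201r_b$.

By Observation 2.2, $p_{b-1}(q)$ has at most $D$ possible values. One of them, say $w$, occurs with probability at least $1/(4D)=2\theta$. We have $199r_b\le d(v,w)\le202r_b$, so $(v,w)$ is a link of level $b$. Also $d(g',w)\le(4C+602)r_b\le18Cr_{b-1}$. Apply Lemma 6.4 with $j=b$ and $a'=b-1$. ∎

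## 7 An approximation algorithm for general requirement matrices

Let $J$ satisfy $100r_J\le d(s,t)<400r_J$. Then $1\le J<L$. The balls $B(s,r_J)$ and $B(t,r_J)$ are disjoint, and $P$ has $|P|-1$ inner vertices. Therefore,

$$\mu_s(0,r_J)+\mu_t(0,r_J)\le u-1.\tag{6}$$

We climb from $s$ and from $t$ toward level $J$, and then connect the two routes.

**Lemma 7.1** *Let $v\in\{s,t\}$ be active at levels $a,\ldots,b$, where $a\le b\le J$. Then there are $g\in B(v,Cr_a)$ of rank greater than $a$, and $g'\in B(v,3Cr_b)$ of rank at least $b$, such that $n_H(g,g')\le\mu_v(r_a,r_b)/(1-\delta)$.*

**Proof:** If $a=b$, let $g=g'$ be a vertex that makes $v$ active.

Otherwise, define $a=i_0<i_1<\cdots<i_c=b$ as follows. Let $i_{k+1}$ be the least $i\in(i_k,b]$ such that, with probability at least $1-\delta$, $P$ has a vertex at distance in $(r_{i_k},r_i]$ from $v$. If there is no such $i$, let $i_{k+1}=b$. The first $c-1$ of the resulting disjoint annuli pass this test, so $(c-1)(1-\delta)\le\mu_v(r_a,r_b)$.

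We claim that for each $k<c$ some vertex $g_k\in B(v,Cr_{i_k})$ has rank at least $i_{k+1}$. If $i_{k+1}=i_k+1$, this holds because $v$ is active. Otherwise, the level $i_{k+1}-1$ failed the test. Since the other end of $P$ is outside $B(v,r_J)$, with probability greater than $\delta$ the path has an edge from $B(v,r_{i_k})$ to the outside of $B(v,r_{i_{k+1}-1})$. Such an edge has length at least $\frac3{16}r_{i_{k+1}}$. By (1), $\rho_{i_{k+1}}(v)\le r_{i_k}$, and (4) proves the claim.

Let $z_0=g_0$. Suppose that $z_{k-1}\in B(v,3Cr_{i_{k-1}})$ has rank at least $i_k$, where $k<c$. Let $z_k$ be the vertex that (E1) selects for $z_{k-1}$ at level $i_k$. The ball $B(z_{k-1},2Cr_{i_k})$ contains $g_k$ and is contained in $B(v,3Cr_{i_k})$. Hence $z_k\in B(v,3Cr_{i_k})$, and its rank is at least $i_{k+1}$. Take $g=z_0$ and $g'=z_{c-1}$. ∎

**Lemma 7.2** *Let $v\in\{s,t\}$ be active at level $j\le J$. Then some $g\in B(v,3Cr_j)$ of rank at least $j$ satisfies*

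$$n_H(v,g)\le\frac{\mu_v(0,r_J)}{1-\delta}+\frac{6\delta}\theta\,u.$$

**Proof:** Divide $0,\ldots,j$ into maximal runs of levels at which $v$ is active, and maximal runs at which it is idle. The first and the last runs are active.

Apply Lemma 7.1 to each active run. The resulting paths have at most $\mu_v(0,r_J)/(1-\delta)$ edges in total. The first path starts at $v$, because $B(v,Cr_0)=\{v\}$.

For an idle run $a+1,\ldots,b$, we have $d(s,t)\ge400r_b$, so $P$ always leaves $B(v,200r_b)$. Corollary 6.5 connects the end of the preceding path to the start of the next one by at most $\frac{2\delta}\theta\,\mu_v(r_a,1000r_b)$ edges.

A vertex at distance in $(r_{k-1},r_k]$ from $v$ is counted here only for idle runs that meet $\{k-5,\ldots,k\}$. There are at most three such runs. Thus these connections have at most $6\delta u/\theta$ edges in total. ∎

**Theorem 7.3** *For every metric $d$, requirement matrix $U$, rational $0<\epsilon\le1$ and integer $\tau\ge1$, Algorithm HOP runs in deterministic polynomial time. It returns a network $H$ of cost $O(\lambda_\tau\,lp/\epsilon)$ that contains every edge $(s,t)$ with $u_{st}=1$ and satisfies*

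$$n_H(s,t)\le(1+\epsilon)u_{st}+2\tau-1\quad\text{for all }s\ne t.$$

*In particular, for $\tau=\log^*n$ the cost is $O(lp/\epsilon)$.*

**Proof:** Every step of the algorithm is polynomial, and the cost is bounded by Lemma 5.1. For the hop bound we distinguish two cases.

*Case 1: both $s$ and $t$ are active at level $J$.* Lemma 7.2 leads from $s$ and $t$ to two vertices of rank at least $J$, at distance at most $(6C+400)r_J\le7Cr_J$ from each other. By (E3) they are joined by at most $2\tau$ edges. By (6),

$$n_H(s,t)\le\frac{u-1}{1-\delta}+\frac{12\delta}\theta\,u+2\tau.$$

*Case 2: one of them, say $s$, is idle at level $J$.* Let $b$ be the largest level such that $s$ is idle at all levels $J,\ldots,b$. Then $b<L$. Let $a_s$ and $a_t$ be the largest levels below $J$ at which $s$ and $t$, respectively, are active. Lemma 7.2 leads from $s$ to an $a_s$-hub $g_s$ of $s$, and from $t$ to an $a_t$-hub $g_t$ of $t$.

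By Observation 6.1(b), $s$ is quiet at levels $a_s+1,\ldots,b$. Likewise $t$ is quiet at levels $a_t+1,\ldots,b$; for the levels from $J$ on, this follows from $d(s,t)<400r_J$. There are two possibilities.

- With probability at least $1/2$, $P$ lies in $B(s,1000r_b)$. Then Lemma 6.4, applied to the link $(s,t)$ of level $J$, gives $n_H(g_s,g_t)\le2\delta u/\theta$.
- With probability at least $1/2$, $P$ leaves $B(s,1000r_b)$, and hence also leaves $B(s,200r_b)$ and $B(t,200r_b)$. Since $s$ is active at level $b+1$, some $g'\in B(s,4Cr_b)$ has rank greater than $b$. Corollary 6.5 connects each of $g_s$ and $g_t$ to $g'$, so $n_H(g_s,g_t)\le4\delta u/\theta$.

Thus in Case 2,

$$n_H(s,t)\le\frac{u-1}{1-\delta}+\frac{16\delta}\theta\,u.$$

The theorem follows from $\frac{u-1}{1-\delta}\le u-1+2\delta u$ and $2\delta+16\delta/\theta\le\epsilon$. ∎

The edges of (E3) are used only for the middle connection in Case 1. In two special cases there is a simpler way to make this connection.

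**Corollary 7.4** *Suppose that $V$ consists of distinct points of a Euclidean space of fixed dimension. Then one can find in polynomial time a network of cost $O(lp/\epsilon)$ with $n_H(s,t)\le(1+\epsilon)u_{st}+1$ for all $s\ne t$. The constant in the cost depends on the dimension.*

**Proof:** Replace Lemma 4.1 by the following construction. Choose a maximal subset of $A$ whose pairwise distances exceed $R$, and join each vertex of $A$ to all chosen vertices within distance $2R$. By a volume bound this costs $O(|A|R)$. Two vertices at distance at most $R$ are joined by at most two edges. ∎

**Corollary 7.5** *Suppose that $d$ is any metric and that every finite restriction of the original matrix involves a fixed root $t$. Then one can find in polynomial time a spanning tree $T$ of cost $O(lp/\epsilon)$ with $n_T(s,t)\le(1+\epsilon)u_{st}$ for every $s\ne t$.*

**Proof:** Replace (E3) by the edges $(z,t)$ with $d(z,t)\le4Cr_{\mathrm{rank}(z)}$. These cost $O(W)$, where $W$ is as in Lemma 5.1.

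If $s$ is active at level $J$, the vertex reached in Lemma 7.2 is equal or adjacent to $t$. Hence $n_H(s,t)\le\frac{u-1}{1-\delta}+\frac{6\delta}{\theta}u+1\le(1+\epsilon)u$. If $s$ is idle at level $J$, Case 2 above applies unchanged. Return a breadth-first search tree of $H$ rooted at $t$. ∎

## 8 Hardness when the solution must be a tree

In this section we show that Corollary 7.5 does not extend to general matrices, even with a much larger violation of the restrictions.

In the MINIMUM LABEL CUT PROBLEM we are given an undirected graph $G$ with a label on each edge, and vertices $s\ne t$ in the same component. A *label cut* is a set of labels whose edges meet every $s-t$ path, and the goal is to find a smallest one. We use the following consequence of a theorem of Zhang, Cai, Tang and Zhao [18]. For every fixed $\eta>0$, unless $P=NP$, the problem has no polynomial algorithm with ratio $2^{(\log q)^{1-\eta}}$, where $q$ is the input length.

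We may assume that $q$ is large, that the labels are among $1,\ldots,q$, and that $G$ has at most $q$ vertices and at most $q$ edges. Obtain $G'$ by subdividing every edge with $q$ new vertices, each carrying the label of the edge. For every $k\in\{1,\ldots,q\}$ we define an instance of RHMST.

Glue together, at one point $O$, $q$ circles of circumference $q$ and one end of each of $q$ segments of length $q/k$. Costs are distances in this space. The vertices are placed as follows.

- The original vertices of $G$ are at $O$.
- The vertices with label $i$ are at the free end of segment $i$.
- Vertices $b_0=s,b_1,\ldots,b_{q^2}=t$ go around the circles, one circle after another, in unit steps. Thus each $b_{iq}$ is at $O$.

The restriction is $2$ for each pair $b_i,b_{i+1}$, and $q+4$ for each edge of $G'$. All other restrictions are infinite. The instance has $n\le3q^2$ vertices.

**Lemma 8.1** *If $G$ has a label cut of size $k$, then there is a feasible tree of cost at most $4q^2$.*

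**Proof:** Remove the edges whose labels are in the cut. Give position $0$ to the original vertices still reachable from $s$, and position $q$ to the others. If the ends of an edge of $G$ have equal positions, give that position to its subdivision vertices. Otherwise, give them positions $1,\ldots,q$ in order, starting next to the end of position 0. At most $2q+kq$ pairs (label, position) occur.

Start with the path $b_0,\ldots,b_{q^2}$. For each occurring pair, with position $i$, join one of its vertices to $b_{iq}$, and join its other vertices to this vertex. Attach each original vertex other than $s,t$ to $b_0$ or $b_{q^2}$, according to its position.

Neighbors in $G'$ have positions that differ by at most one, so they are within $q+4$ hops. The cost is at most $q^2+(2q+kq)q/k\le4q^2$. ∎

Let $\alpha,\beta\ge1$. Let $T$ be a spanning tree of cost at most $4\beta q^2$ that exceeds no restriction by a factor of more than $\alpha$. Put $A=2\alpha+1$ and $S=e^{65A\beta}$, and assume that $q\ge64AS$. Call the $s-t$ path of $T$ its *spine*, and let $h$ be its number of edges.

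**Lemma 8.2** *$h>q^2/(4S)$.*

**Proof:** Fix $1\le r\le S$. Call an edge of $T$ *long* if its length exceeds $r$, and *short* otherwise. Let $\nu(r)$ be the number of long edges. Draw each short edge along a shortest route in the space.

Let $\xi$ be a point of a circle that is at distance at least $q/4$ from $O$ and is not the location of a vertex. We claim that $\xi$ lies on a short edge of the spine, or within distance $Ar$ of an endpoint of a long edge.

Suppose not. Concatenate the paths of $T$ from $b_i$ to $b_{i+1}$ for all $i$, and return along the spine. This closed walk uses every edge of $T$ an even number of times. We count its uses of short edges that pass through $\xi$.

- The spine contributes none.
- A $b_i-b_{i+1}$ path with no vertex within distance $r$ of $\xi$ contributes none.
- Suppose that a $b_i-b_{i+1}$ path has such a vertex. It has at most $2\alpha$ edges. Walking from that vertex, we see inductively that all its edges are short and that it stays in the arc of radius $Ar<q/4$ around $\xi$. Its contribution is therefore odd exactly when $\xi$ lies on the unit arc between $b_i$ and $b_{i+1}$.

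Exactly one of the unit arcs contains $\xi$, and its path is of the last kind. The total is thus odd, a contradiction that proves the claim.

The points $\xi$ under consideration have total length $q^2/2$. Hence $4Ar\,\nu(r)+hr\ge q^2/2$. If $h\le q^2/(4S)$, then $\nu(r)\ge q^2/(16Ar)$ for all $1\le r\le S$. The cost of $T$ would then be at least

$$\int_1^S\nu(r)\,dr\ge\frac{q^2\ln S}{16A}>4\beta q^2,$$

contrary to our assumption. ∎

**Lemma 8.3** *Given $T$, one can find in polynomial time a label cut of size at most $129\alpha\beta Sk$.*

**Proof:** Number the vertices of the spine $0,\ldots,h$, starting at $s$. Let $\psi(v)$ be the number of the spine vertex nearest to $v$ in $T$. Along an edge of $G'$, $\psi$ changes by at most $w=2\alpha q$.

Consider the *windows* $((2i-1)w,(2i+1)w]$ for $i=1,\ldots,c$, where $c=\lfloor h/(2w)\rfloor-1$. By Lemma 8.2, $c\ge q/(16\alpha S)-2\ge q/(32\alpha S)$.

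On the labeled vertices of an $s-t$ path in $G'$, the value of $\psi$ starts at most at $w$, ends at least at $h-w$, and moves in steps of at most $2w$. It therefore visits every window. Hence, for each window, the labels of the vertices that $\psi$ maps into it form a label cut.

A *piece* is a component of the subgraph of $T$ induced by the vertices of one label. Root $T$ at $s$. Each piece has its own parent edge, of length at least $q/k$, so there are at most $4\beta qk$ pieces.

A piece that meets windows on both sides of a window boundary contains the spine edge crossing that boundary. This happens for at most one piece per boundary. Thus there are at most $4\beta qk+c$ incidences between pieces and windows, and some window has at most

$$1+4\beta qk/c\le129\alpha\beta Sk$$

labels. A cut of at most this size is found by trying all intervals of values of $\psi$. ∎

**Theorem 8.4** *Fix $0<\eta<1$, and let $\alpha(n),\beta(n)\ge1$ satisfy $\alpha(n)\beta(n)\le(\log n)^{1-\eta}$ for large $n$. Unless $P=NP$, no polynomial algorithm finds, for every instance of RHMST with all restrictions at least 2, a spanning tree $T$ that satisfies $n_T(v,w)\le\alpha(n)u_{vw}$ for all $v\ne w$ and costs at most $\beta(n)$ times the cheapest feasible tree.*

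**Proof:** Suppose that such an algorithm exists. Run it on the above instance for each $k=1,\ldots,q$, apply the search of Lemma 8.3, and return the smallest label cut found.

Since $n\le3q^2$, we have $S=2^{O((\log q)^{1-\eta})}$, so $q\ge64AS$ for large $q$. When $k$ is the optimal size of a label cut, Lemma 8.1 shows that the tree returned costs at most $4\beta q^2$. By Lemma 8.3, the resulting approximation ratio is at most $129\alpha\beta S$. For large $q$ this is less than $2^{(\log q)^{1-\eta/2}}$, so $P=NP$ by [18]. ∎

For fixed $\epsilon$ and $\tau=\log^*n$, Theorem 7.3 has $\alpha=O(\log^*n)$ and $\beta=O(1)$. By Theorem 8.4, unless $P=NP$, a polynomial algorithm can achieve this guarantee for all requirement matrices only if its output may contain cycles.

## References

[1] E. Althaus, S. Funke, S. Har-Peled, J. Könemann, E. A. Ramos and M. Skutella, "Approximating $k$-hop minimum-spanning trees", *Operations Research Letters*, **33**, 115-120, 2005.

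[2] B. Awerbuch, "Complexity of network synchronization", *Journal of the ACM*, **32**, 804-823, 1985.

[3] M. Böhm, R. Hoeksma, N. Megow, L. Nölke and B. Simon, "On hop-constrained Steiner trees in tree-like metrics", *SIAM J. Discrete Math.*, **36**, 1249-1273, 2022.

[4] S. Chechik and C. Wulff-Nilsen, "Near-optimal light spanners", *ACM Transactions on Algorithms*, **14**, 2018.

[5] C. Chekuri and R. Jain, "Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing", *Proceedings of ESA 2024*.

[6] G. C. David and R. Schul, "A sharp necessary condition for rectifiable curves in metric spaces", arXiv:1902.04030, 2019.

[7] M. Elkin and D. Peleg, "$(1+\epsilon,\beta)$-spanner constructions for general graphs", *SIAM J. Computing*, **33**, 608-631, 2004.

[8] A. Filtser, "Hop-constrained metric embeddings and their applications", *Proceedings of FOCS 2021*.

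[9] A. Filtser and G. Zuzic, "Trees with benefits: stochastic hop-constrained Ramsey-type embeddings with logarithmic expected distortion", arXiv:2612.11460, 2026.

[10] I. Gholami and M. Hajiaghayi, "Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap", arXiv:2611.06894, 2026.

[11] L. Gouveia, "Multicommodity flow models for spanning trees with hop constraints", *European Journal of Operational Research*, **95**, 178-190, 1996.

[12] B. Haeupler, D. E. Hershkowitz and G. Zuzic, "Tree embeddings for hop-constrained network design", *Proceedings of STOC 2021*.

[13] R. Hassin and A. Levin, "Minimum spanning tree with hop restrictions", *Journal of Algorithms*, **48**, 220-238, 2003.

[14] P. W. Jones, "Rectifiable sets and the traveling salesman problem", *Inventiones Mathematicae*, **102**, 1-15, 1990.

[15] E. Kantor and D. Peleg, "Approximate hierarchical facility location and applications to the bounded depth Steiner tree and range assignment problems", *Journal of Discrete Algorithms*, **7**, 341-362, 2009.

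[16] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Bicriteria network design problems", *Journal of Algorithms*, **28**, 142-171, 1998.

[17] D. B. Shmoys, É. Tardos and K. Aardal, "Approximation algorithms for facility location problems", *Proceedings of STOC 1997*, 265-274.

[18] P. Zhang, J.-Y. Cai, L. Tang and W. Zhao, "Approximation and hardness results for label cut and related problems", *Journal of Combinatorial Optimization*, **21**, 192-208, 2011.
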